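\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\tau}}

\title{A Short Proof of Level-Independent Convergence Rates\\
for Stochastic Multi-level Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

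\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a composition of $T$ smooth maps over a closed
convex set, given unbiased estimates of their values and Jacobians with finite
second moments. The main theorem of Balasubramanian, Ghadimi and Nguyen states
that a linearized moving-average method, with one sample per level in each
iteration, finds an $\epsilon$-stationary point from $\cO_T(1/\epsilon^4)$
samples. Here $\cO_T$ allows constants that depend on $T$. We give a short,
self-contained proof. All estimation errors are bounded by one elementary
inequality for moving averages, and the levels are treated one at a time before
the descent argument begins. The proof uses no merit function coupling the
levels, no compactness, no clipping and no higher moments. It holds for every
positive proximal parameter and all step sizes in $(0,1]$, and it avoids an
unjustified conditional moment bound in the original argument. The
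$\cO_T(1/\epsilon^6)$ bound for the mini-batch method follows in a few more lines.
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the nested stochastic program
\begin{equation}\label{eq:prob}
\min_{x\in X}\big\{F(x)=f_1\circ\cdots\circ f_T(x)\big\}.
\end{equation}
The maps $f_i:\R^{n_i}\to\R^{n_{i-1}}$, with $n_0=1$, are smooth. The set $X$ is
closed and convex, possibly unbounded, and $F\ge F^*>-\infty$ on $X$. Writing
$\nabla f_i$ for the transposed Jacobian, we have
$\nabla F(x)=\nabla f_T(x_{T+1})\cdots\nabla f_1(x_2)$, where $x_{T+1}=x$ and
$x_i=f_i(x_{i+1})$. Only noisy values of $f_i$ and $\nabla f_i$ can be observed.
The points $x_i$ must therefore be estimated too, and the errors made in doing so
bias the estimate of $\nabla F$.

For general $T$, Yang, Wang and Fang \cite{YWF} obtained a sample complexity whose
exponent grows with $T$. For $T=2$, Ghadimi, Ruszczy\'nski and Wang \cite{GRW}
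reached the single-level order $1/\epsilon^4$ by averaging both the gradient
estimates and the inner values. Ruszczy\'nski \cite{Rus21} and Balasubramanian,
Ghadimi and Nguyen \cite{BGN} added a linear correction to the inner averages in
order to treat every $T$. The main result of the latter paper
\cite[Theorem~3.1]{BGN} gives the order $1/\epsilon^4$ on an arbitrary closed
convex set, under second moments only, with parameters that do not depend on
Lipschitz constants or variances. Its proof is built around a merit function with
one tuned weight per level. This is supported by a separate induction for moment
bounds, a smoothness result for the proximal subproblem, and a double summation
that places a condition on the step sizes. We ask: \emph{can the same theorem be
proved one level at a time, by elementary estimates?}

\medskip
\textbf{Main contributions.} We show that it can (Theorem~\ref{thm:main}). We
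measure each error sequence in a single weighted $L^2$ norm, so that estimates are
combined by the triangle inequality. The proof has three steps.
\begin{enumerate}
\item A moving average is bounded in this norm by its starting value, the bias of
its input, and a noise term (Lemma~\ref{lem:avg}).
\item Applying this once per level bounds the errors of all inner estimates
(Proposition~\ref{prop:inner}). This step uses no information about the decrease
of $F$.
\item What is left is a single-level method with a known bias. A completed square
gives its descent inequality (Lemma~\ref{lem:eta} and
Proposition~\ref{prop:outer}).
\end{enumerate}
Step 3 does not feed back into step 2, so there are no weights to balance and no
conditions on the parameters. We recover the bounds of \cite{BGN} on
stationarity, on the gradient error and on the inner errors, with the same
dependence on the step sizes and the initial point, and with constants of the same
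order $c^T$. The numerical constants differ; see Remark~\ref{rem:const}. Steps 1
and 3 also give the result for the mini-batch method \cite[Theorem~2.1]{BGN}.

\medskip
\textbf{Comparison with related work.} Table~\ref{tab:compare} lists the closest
analyses. Both algorithms below are those of \cite{BGN}. Using the objective minus
the optimal value of the subproblem as a potential is due to Ruszczy\'nski
\cite{Rus87}, and its finite-time use is due to \cite{GRW}. We keep this
potential, but do not need its differentiability. Lemma~\ref{lem:chain} merges
routine chain-rule estimates from \cite{ZX,BGN}, and Lemma~\ref{lem:avg} is the
standard bias--variance recursion for momentum, summed over time.

The analyses in \cite{Rus21} and in Xiao, Balasubramanian and Ghadimi \cite{XBG}
assume that $X$ is compact. Chen, Sun and Yin \cite{CSY} treat a different,
unconstrained method under smoothness of the sampled functions. Closest to our
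proof in structure is the recent work of Jiang et al.\ \cite{Jiang}, who also bound
time-averaged errors level by level. They report that the analysis of \cite{BGN}
overlooks statistical dependencies. They then obtain the order $1/\epsilon^4$
without mini-batches for a modified, unconstrained method, which clips the inner
estimates and needs a bound on the values of the $f_i$. Our proof shows that the
unmodified method needs neither.

Two further ideas have precedents. Separating an average of the noise from the
iterates is a familiar device in stochastic approximation; see \cite{Chandak}, and
\cite[Section~4]{Rus21} for a variant. Controlling the motion of a target through
both its Lipschitz continuity and its smoothness is central to the analysis of
coupled sequences by Shen and Chen \cite{SC}, and both bounds on the Taylor
remainder already appear in \cite{BGN}. What we add is the way of choosing between
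the two bounds, which we describe next.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Analysis & \cite{BGN} & \cite{XBG} & \cite[Theorem 4.4]{Jiang}
 & Theorem~\ref{thm:main}\\ \hline
Feasible set & closed convex & compact convex & whole space & closed convex\\ \hline
Clipping & no & no & yes & no\\ \hline
Known bound on $\|f_i\|$ & no & no & yes & no\\ \hline
Treatment of levels & merit function & merit function & one at a time
 & one at a time\\ \hline
\end{tabular}
\caption{Analyses of linearized moving-average methods that give
$\cO_T(1/\epsilon^4)$ samples without mini-batches.}
\label{tab:compare}
\end{table}

\subsection{Motivation for the Argument}
Let $e$ be the error of an inner estimate, and suppose that the input of its level
moves by $\tau v$ in one iteration, where $\tau$ is the step size. The Taylor
remainder contributes a term of size $\tau^2\|e\|\|v\|^2$ to the change in
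$\|e\|^2$. This term is cubic, while only second moments are available. In
\cite[Lemma~3.2 and Proposition~3.1]{BGN} it is handled by deterministic bounds on
conditional second moments given the past. Such bounds are not available in
general, because $v$ contains unbounded terms that are determined by the past.
Clipping, as in \cite{Jiang}, removes the problem by making $e$ bounded.

We use instead that the conditional root mean square of $v$ is at most $a+y$. Here
$a$ is a constant and $y$ is a sum of errors that have already been estimated. If
$y\le a$, the quadratic bound on the remainder is harmless. If $y>a$, the Lipschitz
bound is linear in $y$. No moment above the second appears in either case.

\subsection{Organization}
Section~\ref{sec:lin} states the linearized method and contains the complete proof
of the main theorem. Section~\ref{sec:batch} treats the mini-batch method, and
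Section~\ref{sec:conc} concludes. Numbered results of \cite{BGN} refer to its
revised arXiv version.

\section{The Nested Linearized Averaging Method}\label{sec:lin}
Algorithm~\ref{alg:lin} maintains a point $x^k\in X$, an estimate $z^k$ of
$\nabla F(x^k)$, and estimates $w_i^k$ of $f_i(w_{i+1}^k)$. Throughout,
$w_{T+1}^k=x^k$.

\begin{algorithm}[ht]
\caption{Nested linearized averaging \cite[Algorithm 2]{BGN}}\label{alg:lin}
\begin{algorithmic}
\STATE \textbf{Input:} $N\ge1$, $\beta>0$, step sizes $\tau_k\in(0,1]$, and points
$x^0\in X$, $z^0$, $w_1^0,\dots,w_T^0$, all deterministic.
\FOR{$k=0,1,\dots,N$}
\STATE 1. For each $i$, draw estimates $G_i^{k+1}$ of $f_i(w_{i+1}^k)$ and
$J_i^{k+1}$ of $\nabla f_i(w_{i+1}^k)$. Compute
\begin{equation}\label{eq:sub}
u^k=\argmin_{u\in X}\Big\{\ip{z^k}{u-x^k}+\frac\beta2\|u-x^k\|^2\Big\}.
\end{equation}
\STATE 2. With $d^k=u^k-x^k$ and $g^k=J_T^{k+1}\cdots J_1^{k+1}$, set
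\begin{equation}\label{eq:xz}
x^{k+1}=x^k+\tau_kd^k,\qquad z^{k+1}=(1-\tau_k)z^k+\tau_kg^k.
\end{equation}
\STATE 3. For $i=T,\dots,1$, set
\begin{equation}\label{eq:w}
w_i^{k+1}=(1-\tau_k)w_i^k+\tau_kG_i^{k+1}
+(J_i^{k+1})^\top(w_{i+1}^{k+1}-w_{i+1}^k).
\end{equation}
\ENDFOR
\STATE \textbf{Output:} $(x^R,z^R,w_1^R,\dots,w_T^R)$, where $R\in\{1,\dots,N\}$ is
drawn independently, with $\mathbb P[R=k]$ proportional to $\tau_k$.
\end{algorithmic}
\end{algorithm}

Let $\sF_k$ be generated by the iterates with index at most $k$, and write
$\E_k=\E[\,\cdot\mid\sF_k]$. Vectors carry the Euclidean norm. Matrices carry the
operator norm, so bounds in the Frobenius norm also suffice below.

\begin{assumption}\label{as:lip}
For each $i$, the map $f_i$ is $L_{f_i}$-Lipschitz and $\nabla f_i$ is
$L_{\nabla f_i}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:oracle}
For all $i$ and $k$:
\begin{enumerate}
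\item $\E_kG_i^{k+1}=f_i(w_{i+1}^k)$ and $\E_kJ_i^{k+1}=\nabla f_i(w_{i+1}^k)$;
\item $\E_k\|G_i^{k+1}-f_i(w_{i+1}^k)\|^2\le\sigma_{G_i}^2$ and
$\E_k\|J_i^{k+1}\|^2\le\sigma_{J_i}^2$;
\item given $\sF_k$, the outputs $(G_i^{k+1},J_i^{k+1})$ of the $T$ levels are
independent.
\end{enumerate}
\end{assumption}

These are the assumptions of \cite{BGN}, less the independence of $G_i^{k+1}$ and
$J_i^{k+1}$ within a level, which we do not use.\footnote{Independence between
levels has to refer to the pairs, here as in the proofs of \cite{BGN}. Independence
among the $G_i$ and separately among the $J_i$ would not suffice. Take $T=2$,
$f_1=f_2=0$, $G_1=J_2=0$, and let $G_2=J_1$ be a fresh random sign in each
iteration. If $\tau_0=1$, then \eqref{eq:w} gives $\E w_1^k=1$ for all $k\ge1$,
although $f_1=0$.} Under them, each update preserves square integrability of the
iterates. With $P=\prod_i\sigma_{J_i}$, independence also gives
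\begin{equation}\label{eq:g}
\E_kg^k=\nabla f_T(w_{T+1}^k)\cdots\nabla f_1(w_2^k),\qquad
\|\E_kg^k\|^2\le\E_k\|g^k\|^2\le P^2 .
\end{equation}
We denote the inner errors, the bias and the gradient error by
\[
e_i^k=f_i(w_{i+1}^k)-w_i^k,\qquad \delta^k=\nabla F(x^k)-\E_kg^k,\qquad
r^k=z^k-\nabla F(x^k).
\]
For a random sequence $p=(p^k)$ of vectors or scalars, put
\[
\tn{p}=\Big(\sum_{k=0}^N\tau_k\,\E\|p^k\|^2\Big)^{1/2},
\qquad\text{and let}\qquad S=\sum_{k=0}^N\tau_k^2 .
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. We
write $\sqrt\tau\,p$ for the sequence $(\sqrt{\tau_k}\,p^k)$. Then
$\tn{\sqrt\tau\,p}\le\tn p$, and $\tn{\sqrt\tau\,a}=a\sqrt S$ for a constant
$a\ge0$.

The first lemma reduces the bias to the inner errors.

\begin{lemma}\label{lem:chain}
For $2\le j\le T+1$, let
$C_j=\sum_{i=1}^{j-1}L_{\nabla f_i}\big(\prod_{l\ne i}L_{f_l}\big)
\big(\prod_{l=i+1}^{j-1}L_{f_l}\big)$. Then $\nabla F$ is Lipschitz with constant
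$L_{\nabla F}=C_{T+1}$, and $\|\delta^k\|\le\sum_{j=2}^TC_j\|e_j^k\|$.
\end{lemma}

\begin{proof}
Take any points $x$ and $w_2,\dots,w_{T+1}$. Let $x_{T+1}=x$ and
$x_j=f_j(x_{j+1})$. Put $\varepsilon_{T+1}=\|x-w_{T+1}\|$ and
$\varepsilon_j=\|f_j(w_{j+1})-w_j\|$ for $2\le j\le T$. Iterating
$\|x_j-w_j\|\le\varepsilon_j+L_{f_j}\|x_{j+1}-w_{j+1}\|$ gives
$\|x_{i+1}-w_{i+1}\|\le\sum_{j>i}\varepsilon_j\prod_{l=i+1}^{j-1}L_{f_l}$. Now
change the factors of $\nabla F(x)$ one by one, using
$\|\nabla f_l\|\le L_{f_l}$:
\[
\|\nabla F(x)-\nabla f_T(w_{T+1})\cdots\nabla f_1(w_2)\|
\le\sum_{i=1}^TL_{\nabla f_i}\Big(\prod_{l\ne i}L_{f_l}\Big)\|x_{i+1}-w_{i+1}\|
\le\sum_{j=2}^{T+1}C_j\varepsilon_j .
\]
The first claim is the case $\varepsilon_2=\dots=\varepsilon_T=0$, and the second
is the case $\varepsilon_{T+1}=0$.
\end{proof}

The next lemma is the only fact about moving averages that we need.

\begin{lemma}\label{lem:avg}
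Let $p^{k+1}=(1-\tau_k)p^k+\tau_k\zeta^k$, where $p^0$ is deterministic and each
$\zeta^k$ is square integrable and $\sF_{k+1}$-measurable. Put
$\bar\zeta^k=\E_k\zeta^k$. Then
\[
\tn p^2\le\|p^0\|^2+\tn{\bar\zeta}^2+\tn{\sqrt\tau\,(\zeta-\bar\zeta)}^2 .
\]
In particular, the same inequality holds with all four squares removed.
\end{lemma}

\begin{proof}
By the bias--variance decomposition and the convexity of $\|\cdot\|^2$,
\begin{align*}
\E_k\|p^{k+1}\|^2
&=\|(1-\tau_k)p^k+\tau_k\bar\zeta^k\|^2+\tau_k^2\,\E_k\|\zeta^k-\bar\zeta^k\|^2\\
&\le(1-\tau_k)\|p^k\|^2+\tau_k\|\bar\zeta^k\|^2
+\tau_k^2\,\E_k\|\zeta^k-\bar\zeta^k\|^2 .
\end{align*}
Take expectations and sum over $k=0,\dots,N$.
\end{proof}

As a first application, $z^k$ is a bounded sequence plus a small one.

\begin{lemma}\label{lem:z}
There is an adapted sequence $m$ with $\|z^k\|\le P+\|m^k\|$ for all $k$ and
$\tn m\le Z$, where $Z=\|z^0\|+P\sqrt S$.
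\end{lemma}

\begin{proof}
Let $m^0=z^0$ and $m^{k+1}=(1-\tau_k)m^k+\tau_k(g^k-\E_kg^k)$. By \eqref{eq:xz},
$g^k$ is $\sF_{k+1}$-measurable, so Lemma~\ref{lem:avg} and \eqref{eq:g} give
$\tn m\le Z$. The difference $z^k-m^k$ is a convex combination of $0$ and the
vectors $\E_jg^j$ with $j<k$. Its norm is therefore at most $P$.
\end{proof}

We also need two facts about the subproblem.

\begin{lemma}\label{lem:eta}
Let $\eta_k$ be the optimal value of the problem in \eqref{eq:sub}. Then
\begin{gather}
\frac\beta2\|d^k\|^2\le-\eta_k\le\frac{\|z^k\|^2}{2\beta},
\qquad\text{so that}\qquad\beta\|d^k\|\le\|z^k\|,\label{eq:eta1}\\
\eta_{k+1}\ge\eta_k+\tau_k\beta\|d^k\|^2+\tau_k\ip{g^k}{d^k}
-\frac{\tau_k^2}{2\beta}\|g^k-z^k\|^2.\label{eq:eta2}
\end{gather}
\end{lemma}

\begin{proof}
Put $q=z^k+\beta d^k$. Optimality of $u^k$ means that $\ip q{u-u^k}\ge0$ for all
$u\in X$, and $u=x^k$ gives $\ip q{d^k}\le0$. Since
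$\eta_k=\ip q{d^k}-\frac\beta2\|d^k\|^2$, the first inequality in \eqref{eq:eta1}
follows. The second is an instance of
$\ip ph+\frac\beta2\|h\|^2\ge-\|p\|^2/(2\beta)$. The same inequality with
$p=z^{k+1}-q$ and $h=d^{k+1}$ gives
\[
\eta_{k+1}\ge\ip q{u^{k+1}-x^{k+1}}-\frac1{2\beta}\|\tau_k(g^k-z^k)-\beta d^k\|^2 .
\]
The inner product is at least
$\ip q{u^k-x^{k+1}}=(1-\tau_k)\ip q{d^k}\ge\ip q{d^k}$. Expanding the square, we get
\[
\eta_{k+1}\ge\eta_k+\tau_k\ip{g^k-z^k}{d^k}-\frac{\tau_k^2}{2\beta}\|g^k-z^k\|^2 .
\]
Finally, $\ip q{d^k}\le0$ says that $-\ip{z^k}{d^k}\ge\beta\|d^k\|^2$.
\end{proof}

We come to the central step, which bounds the inner errors.

\begin{proposition}\label{prop:inner}
Let $L_i=\max\{L_{f_i},\sigma_{J_i}\}$. Starting from $a_{T+1}=P/\beta$ and
$Y_{T+1}=Z/\beta$, define for $i=T,\dots,1$
\[
a_i=\sigma_{G_i}+L_ia_{i+1},\qquad
\kappa_i=\sqrt{8L_iL_{\nabla f_i}a_{i+1}^3},\qquad
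Y_i=\|e_i^0\|+7L_iY_{i+1}+(2a_i+\kappa_i)\sqrt S .
\]
Then the iterates of Algorithm~\ref{alg:lin} satisfy $\tn{e_i}\le Y_i$ for
$1\le i\le T$.
\end{proposition}

\begin{proof}
Put $v_i^k=(w_i^{k+1}-w_i^k)/\tau_k$ and $\xi_i^k=G_i^{k+1}-f_i(w_{i+1}^k)$. Then
$v_{T+1}^k=d^k$, and \eqref{eq:w} reads
\begin{equation}\label{eq:v}
v_i^k=e_i^k+\xi_i^k+(J_i^{k+1})^\top v_{i+1}^k .
\end{equation}
It follows that $e_i^{k+1}=(1-\tau_k)e_i^k+\tau_k\zeta_i^k$, where
\begin{equation}\label{eq:zeta}
\zeta_i^k=\frac{f_i(w_{i+1}^k+\tau_kv_{i+1}^k)-f_i(w_{i+1}^k)}{\tau_k}
-(J_i^{k+1})^\top v_{i+1}^k-\xi_i^k .
\end{equation}
Given $\sF_k$, the vector $v_{i+1}^k$ depends only on the outputs of levels
$i+1,\dots,T$. It is therefore conditionally independent of $J_i^{k+1}$.

\emph{The increments.} Let $s_i^k=(\E_k\|v_i^k\|^2)^{1/2}$. Minkowski's inequality
in \eqref{eq:v} gives $s_i^k\le\|e_i^k\|+\sigma_{G_i}+L_is_{i+1}^k$. Also
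$s_{T+1}^k\le(P+\|m^k\|)/\beta$, by \eqref{eq:eta1} and Lemma~\ref{lem:z}. Hence
\begin{equation}\label{eq:s}
s_i^k\le a_i+y_i^k,\qquad\text{where}\quad y_{T+1}^k=\|m^k\|/\beta,\quad
y_i^k=\|e_i^k\|+L_iy_{i+1}^k .
\end{equation}

\emph{The moments of $\zeta_i^k$.} Write $s=s_{i+1}^k$. Minkowski's inequality in
\eqref{eq:zeta}, followed by \eqref{eq:s}, gives
\begin{equation}\label{eq:var}
(\E_k\|\zeta_i^k\|^2)^{1/2}\le2L_is+\sigma_{G_i}\le2L_iy_{i+1}^k+2a_i .
\end{equation}
In computing $\E_k\zeta_i^k$ we may drop $\xi_i^k$ and, by independence, replace
$J_i^{k+1}$ by $\nabla f_i(w_{i+1}^k)$. What remains is a first-order Taylor
remainder divided by $\tau_k$. Its norm is at most $2L_i\|v_{i+1}^k\|$, and also at
most $\frac12L_{\nabla f_i}\tau_k\|v_{i+1}^k\|^2$. Therefore
\begin{equation}\label{eq:bias}
\|\E_k\zeta_i^k\|\le\min\Big\{2L_is,\ \tfrac12L_{\nabla f_i}\tau_ks^2\Big\}
\le4L_iy_{i+1}^k+\kappa_i\sqrt{\tau_k}.
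\end{equation}
For the last inequality, note that \eqref{eq:s} forces $s\le2y_{i+1}^k$ or
$s\le2a_{i+1}$. In the first case, use the first entry of the minimum. In the
second, use the geometric mean of the two entries, which is
$(L_iL_{\nabla f_i}\tau_ks^3)^{1/2}\le\kappa_i\sqrt{\tau_k}$.

\emph{The induction.} A variance is at most a second moment, so
Lemma~\ref{lem:avg} with \eqref{eq:var} and \eqref{eq:bias} yields
\[
\tn{e_i}\le\|e_i^0\|+6L_i\tn{y_{i+1}}+(2a_i+\kappa_i)\sqrt S .
\]
Moreover $\tn{y_i}\le\tn{e_i}+L_i\tn{y_{i+1}}$, and $\tn{y_{T+1}}\le Y_{T+1}$ by
Lemma~\ref{lem:z}. Downward induction on $i$ gives
$\tn{e_i}\le\tn{y_i}\le Y_i$.
\end{proof}

The remaining estimate sees the inner levels only through the bias $\delta$.

\begin{proposition}\label{prop:outer}
With $H=F(x^0)-F^*+(5/\beta+2L_{\nabla F}/\beta^2)Z^2$, we have
\begin{align}
\tn d&\le\tn\delta/\beta+\sqrt{H/\beta},\label{eq:d}\\
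\tn r&\le\|r^0\|+\tn\delta+L_{\nabla F}\tn d+P\sqrt S.\label{eq:r}
\end{align}
\end{proposition}

\begin{proof}
Let $\Phi_k=F(x^k)-F^*-\eta_k\ge0$. By smoothness,
$F(x^{k+1})\le F(x^k)+\tau_k\ip{\nabla F(x^k)}{d^k}
+\frac12L_{\nabla F}\tau_k^2\|d^k\|^2$. Subtracting \eqref{eq:eta2} and applying
$\E_k$, we obtain
\[
\E_k\Phi_{k+1}\le\Phi_k-\tau_k\beta\|d^k\|^2+\tau_k\ip{\delta^k}{d^k}
+\tau_k^2\Big(\frac{L_{\nabla F}}2\|d^k\|^2+\frac{\E_k\|g^k-z^k\|^2}{2\beta}\Big).
\]
By \eqref{eq:g}, \eqref{eq:eta1} and Lemma~\ref{lem:z}, we have
$\beta\tn{\sqrt\tau\,d}\le\tn{\sqrt\tau\,z}\le2Z$,
$\tn{\sqrt\tau\,(g-z)}\le3Z$ and $-\eta_0\le Z^2/(2\beta)$. Taking expectations and
summing over $k$ thus gives $\beta\tn d^2\le\tn\delta\tn d+H$. This implies
\eqref{eq:d}.

Next, $r^{k+1}=(1-\tau_k)r^k+\tau_k\zeta^k$ with
\[
\zeta^k=(g^k-\E_kg^k)-\delta^k-\frac{\nabla F(x^{k+1})-\nabla F(x^k)}{\tau_k}.
\]
The last two terms are $\sF_k$-measurable. Hence
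$\|\E_k\zeta^k\|\le\|\delta^k\|+L_{\nabla F}\|d^k\|$, and the conditional variance
of $\zeta^k$ is at most $P^2$. Lemma~\ref{lem:avg} gives \eqref{eq:r}.
\end{proof}

We measure stationarity as in \cite{GRW,BGN}.

\begin{definition}\label{def:V}
For $x\in X$ and $z\in\R^{n_T}$, let $\bar u$ minimize
$\ip z{u-x}+\frac12\|u-x\|^2$ over $u\in X$, and set
\[
V(x,z)=\|\bar u-x\|^2+\|z-\nabla F(x)\|^2 .
\]
A random pair $(x,z)$ is $\epsilon$-stationary if $\E\sqrt{V(x,z)}\le\epsilon$.
\end{definition}

The following comparison is known \cite{GRW}:
\begin{equation}\label{eq:V}
V(x^k,z^k)\le\max\{1,\beta^2\}\|d^k\|^2+\|r^k\|^2 .
\end{equation}
To verify it, let $\bar d=\bar u-x^k$. Adding the optimality conditions of $\bar u$
and $u^k$, each tested at the other point, gives
$\ip{\bar d-\beta d^k}{\bar d-d^k}\le0$. By the Cauchy--Schwarz inequality,
$(\|\bar d\|-\beta\|d^k\|)(\|\bar d\|-\|d^k\|)\le0$. Thus
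$\|\bar d\|\le\max\{1,\beta\}\|d^k\|$.

We can now state the main theorem. It bounds the total error
\[
\cE^k=V(x^k,z^k)+\sum_{i=1}^T\|f_i(w_{i+1}^k)-w_i^k\|^2 ,
\]
which also dominates $\|z^k-\nabla F(x^k)\|^2$. The initial point enters through
\[
D=F(x^0)-F^*+\|z^0\|^2+\|r^0\|^2+\sum_{i=1}^T\|e_i^0\|^2,\qquad
W=F(x^0)-F^*-\eta_0+\sum_{i=1}^T\|e_i^0\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:oracle} hold, and let $\beta>0$. There is
a constant $K$, depending only on $T$, $\beta$ and the constants in these
assumptions, such that Algorithm~\ref{alg:lin} satisfies the following for every
$N\ge1$.
\begin{enumerate}
\item[(a)] For any step sizes in $(0,1]$,
\[
\sum_{k=0}^N\tau_k\,\E[\cE^k]\le K\Big(D+\sum_{k=0}^N\tau_k^2\Big).
\]
\item[(b)] If $\tau_0=1$, then
\[
\Big(\sum_{k=1}^N\tau_k\Big)\E[\cE^R]=\sum_{k=1}^N\tau_k\,\E[\cE^k]
\le K\Big(W+\sum_{k=0}^{N-1}\tau_k^2\Big).
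\]
\item[(c)] If $\tau_0=1$ and $\tau_1=\dots=\tau_N=1/\sqrt N$, then
$\E[\cE^R]\le K(W+2)/\sqrt N$. In particular, $(x^R,z^R)$ is $\epsilon$-stationary
as soon as $N\ge K^2(W+2)^2/\epsilon^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\lesssim$ for an inequality up to a constant with the stated dependence,
and let $M=\sqrt{D+S}$. By their definitions, $Z$, $\sqrt H$ and all the $Y_i$ are
$\lesssim M$. Proposition~\ref{prop:inner} gives $\tn{e_i}\lesssim M$, and
Lemma~\ref{lem:chain} then gives $\tn\delta\lesssim M$.
Proposition~\ref{prop:outer} gives $\tn d\lesssim M$ and then $\tn r\lesssim M$.
With \eqref{eq:V}, this proves (a).

If $\tau_0=1$, then $z^0$ affects the later iterates only through $u^0$. Replacing
$z^0$ by $-\beta d^0$ leaves $u^0$ unchanged, since the objective in \eqref{eq:sub}
becomes $\frac\beta2\|u-u^0\|^2$ plus a constant. By \eqref{eq:eta1} for the
original starting point, $\|\beta d^0\|^2\le2\beta W$. Also
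$\|\nabla F(x^0)\|\le\prod_iL_{f_i}$. So (a) applies to the new starting point with
$D\lesssim W+1$. Since $1+S\le3\sum_{k=0}^{N-1}\tau_k^2$, part (b) follows after
enlarging $K$.

In (c) we have $\sum_{k=1}^N\tau_k=\sqrt N$ and $\sum_{k=0}^{N-1}\tau_k^2\le2$. The
last claim follows from Jensen's inequality.
\end{proof}

\begin{remark}\label{rem:compare}
Parts (b) and (c) contain the assertions of \cite[Theorem~3.1]{BGN}, with
expectations taken over the whole run. These are the weighted bound on the gradient
error, the bound on $\E V(x^R,z^R)$ for general step sizes, and the three
mean-square bounds of order $1/\sqrt N$. That theorem takes $\beta=2\sqrt T$,
imposes a summability condition on the step sizes, and uses $\tau_0=1$ in its
proof. Its initial merit value is $W$ with weights $\gamma_i\ge1$ on the terms
$\|e_i^0\|^2$, and so is at least $W$.
\end{remark}

\begin{remark}\label{rem:const}
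An explicit $K$ results from substituting Proposition~\ref{prop:inner} and
Lemma~\ref{lem:chain} into Proposition~\ref{prop:outer}. Suppose that
$\beta=2\sqrt T$ and that all constants in the assumptions are at most $\ell\ge1$.
Then $P$, $a_i$ and $C_j$ are at most $(T+1)\ell^{2T}$, and the recursion for $Y_i$
is linear with multiplier at most $7\ell$. Hence $K\le c^T$, where $c$ depends only
on $\ell$. This is the dependence on $T$ stated in \cite{BGN}.

We do not reproduce the numerical constants printed there, which cannot all be
kept. For $T=1$, the printed bound is $\E\|r^R\|^2\le2\sigma_{J_1}^2/\sqrt N$. Take
$F=\cos$ on $X=\R$ with an exact oracle, so that $\sigma_{J_1}=1$, and let $N=1$,
$\beta=2$, $x^0=\pi/2$ and $z^0=2\pi$. Then $x^1=-\pi/2$ and $z^1=-1$, so
$\|r^1\|^2=4>2$.
\end{remark}

\section{The Nested Averaging Method with Mini-batches}\label{sec:batch}
The other method of \cite{BGN} omits the linear correction and averages several
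function samples instead. Its inner errors now depend on $\tn d$, which leads to a
lower bound on $\beta$.

\begin{algorithm}[ht]
\caption{Nested averaging with mini-batches \cite[Algorithm 1]{BGN}}
\label{alg:batch}
\begin{algorithmic}
\STATE In Algorithm~\ref{alg:lin}, let $\bar G_i^{k+1}$ be the mean of $b_k$
conditionally independent copies of $G_i^{k+1}$, and use the following update in
place of \eqref{eq:w}:
\[
w_i^{k+1}=(1-\tau_k)w_i^k+\tau_k\bar G_i^{k+1}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
Let Assumptions~\ref{as:lip} and~\ref{as:oracle} hold. Suppose that
$b_k\ge b/\tau_k$ for some $b>0$, and that
\[
\beta>\Lambda:=\sum_{j=2}^TC_jL_{f_j}\cdots L_{f_T}.
\]
Then parts (a)--(c) of Theorem~\ref{thm:main} hold for Algorithm~\ref{alg:batch},
with $K$ depending also on $b$.
\end{theorem}

\begin{proof}
Of the lemmas and propositions in Section~\ref{sec:lin}, only
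Proposition~\ref{prop:inner} used \eqref{eq:w}. Define $v_i^k$ and $M$ as before,
and let $\xi_i^k=\bar G_i^{k+1}-f_i(w_{i+1}^k)$. Then
$\tn{\xi_i}\le\sigma_{G_i}\sqrt{S/b}$ and $v_i^k=e_i^k+\xi_i^k$ for $i\le T$. The
recursion for $e_i^k$ holds with the Jacobian term deleted from \eqref{eq:zeta}.
Since $\tau_k\le1$, Lemma~\ref{lem:avg} implies
$\tn p^2\le\|p^0\|^2+\tn\zeta^2$. Therefore
\[
\tn{e_i}\le\|e_i^0\|+L_{f_i}\tn{v_{i+1}}+\tn{\xi_i}.
\]
Starting from $v_{T+1}=d$, downward induction gives
$\tn{e_i}\le L_{f_i}\cdots L_{f_T}\tn d+\cO(M)$. Thus
$\tn\delta\le\Lambda\tn d+\cO(M)$ by Lemma~\ref{lem:chain}, and \eqref{eq:d} yields
$(1-\Lambda/\beta)\tn d\lesssim M$. Hence $\tn d$, $\tn{e_i}$, $\tn\delta$ and, by
\eqref{eq:r}, $\tn r$ are all $\lesssim M$. This proves (a), and (b) and (c) follow
as before.
\end{proof}

\begin{remark}
With $b_k=\lceil b/\tau_k\rceil$ and the step sizes of part (c), the method draws
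$\cO_T(N^{3/2})=\cO_T(1/\epsilon^6)$ samples. The choice in \cite{BGN} is
$b=\max_iL_{f_i}^2$.
\end{remark}

\begin{remark}
The argument of \cite{BGN} calls for
\[
\beta\ge\lambda+\gamma_TL_{f_T}^2+\frac T{4\lambda}\max_{2\le j\le T}C_j^2,\qquad
\gamma_j=2^{j-1}\sqrt T\,(L_{f_1}\cdots L_{f_{j-1}})^2,\qquad
\lambda=\tfrac14\min_{2\le j\le T}\gamma_j .
\]
Here we have restored a factor $L_{f_T}^2$ that is dropped in the proof of their
Lemma~2.7. We have also used the $C_j$ of Lemma~\ref{lem:chain}. These are the
constants that their Lemmas~2.2 and~2.3 produce, although the formula printed in
their Lemma~2.4 differs. This condition implies ours. Indeed,
$\gamma_TL_{f_T}^2\ge4\lambda\,2^{T-j}(L_{f_j}\cdots L_{f_T})^2$, so the
arithmetic--geometric mean inequality gives
$\beta^2\ge4T\,2^{T-j}(C_jL_{f_j}\cdots L_{f_T})^2$ for each $j$. By the
Cauchy--Schwarz inequality,
$\Lambda^2\le\frac14\beta^2\sum_{j=2}^T2^{j-T}\le\beta^2/2$.
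\end{remark}

\section{Concluding remarks}\label{sec:conc}
We have proved the level-independent rates of \cite{BGN} from one inequality for
moving averages and one single-level descent estimate. In the linearized method,
the inner estimates are accurate whether or not the outer iteration makes progress.
Proposition~\ref{prop:inner} uses only that $\|d^k\|$ is at most a constant plus a
sequence that is small in $\tn{\cdot}$. Each level passes the same property on to
the next, through \eqref{eq:s}, at the cost of a constant factor. This is why the
depth affects the constant but not the exponent of $\epsilon$. The proposition
therefore applies to other rules for choosing an $\sF_k$-measurable direction with
this property, such as normalized or conditional gradient steps, and it may shorten
the analysis of those methods as well.

\end{document}
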